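# Posterior precision and the value of spike-ins in DNA-based surveys with observation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning a metabarcoding survey means choosing the numbers of sites, samples, PCR replicates and spike-ins. Diana et al. (2022) guided these choices with two posterior variance formulae, derived for a normal, error-free, uncorrelated and balanced version of their eDNAPlus model. In this paper, we analyse the count model itself, with unobserved false positives and false negatives in both stages. Our main result gives the large-sample posterior variance of a covariate effect or biomass change, with remainder $O(S^{-2})$ in the number of species $S$. It needs neither small error rates nor deep sequencing. It allows unbalanced replication, species-specific parameters, and correlation within blocks of sites and groups of species. Two regimes emerge. If field collection is independent of biomass and free of contamination, the laboratory pipeline adds an explicit variance that no number of species removes. If a positive fraction of species violate this condition, that term disappears and spike-ins gain only $O(S^{-2})$. We also give bounds for finite surveys with arbitrary correlation.

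*Keywords: crossed-effects model, efficient information, environmental DNA, metabarcoding, study design*

## 1 Introduction

Metabarcoding turns environmental samples into tables of DNA read counts for many species at once. These counts are used to estimate how the biomass of each species changes between sites and along environmental gradients. Since field and laboratory work are costly, it is useful to know in advance what precision a survey will deliver.

### 1.1 Study design and associated challenges

Noise and error enter both when samples are collected (Stage 1) and when they are amplified and sequenced (Stage 2). Each PCR also has a *pipeline effect*, which rescales the reads of all species together and so resembles a community-wide change in biomass. *Spike-ins*, known quantities of foreign DNA, are added to separate the two.

Three features make the resulting precision hard to calculate. The errors are unobserved, so the likelihood is a mixture. The pipeline effects couple all species. Finally, each additional species brings its own unknown parameters.

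### 1.2 Existing approaches

Replication for presence/absence data has been studied by simulation (Ficetola et al., 2015; Buxton et al., 2021). For biomass, the closest result is Proposition 4.1 of Diana et al. (2022), whose arXiv version we refer to throughout. It assumes normal reads, no errors, no correlation, balanced replication, and known variances common to all species.

When sample effects are unrestricted, Clausen and Willis (2024) show that a log-linear mean model identifies covariate effects only up to a common shift; see also Nixon et al. (2022). That detection frequencies carry information about abundance is the idea behind the model of Royle and Nichols (2003). For generalised linear mixed models, Jiang et al. (2022) and Maestrini et al. (2023) give one- and two-term variance expansions as clusters grow. These concern exponential families with a fixed number of parameters, and so do not cover the present model.

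Our proofs draw on efficient influence functions (Bickel et al., 1993), orthogonalised scores (Neyman, 1959), the van Trees argument (Gill and Levit, 1995) and inverse probability weighting (Horvitz and Thompson, 1952).

### 1.3 Structure of the paper

Section 2 describes the model and its normal special case. Section 3 sets out the inferential assumptions, Section 4 presents the results, and Section 5 discusses their scope. The proofs are in the Supplementary material.

## 2 Model

Site $i=1,\dots,n$ provides $M_i\ge1$ samples, and sample $m$ is amplified $K_{im}\ge1$ times. There are $S$ target species and $S^\star$ spike-ins. We use the model of Diana et al., omitting offsets and sample covariates as their proposition does.

**Biomass availability.** Log-biomass is $l_i^s=\beta_0^s+X_i\beta_s+\tilde l_i^s$. The $\tilde l_i^s$ are centred normal with covariances $\Sigma_{ii'}T_{ss'}$, where $\Sigma$ is a correlation matrix. We write $\tau_s^2=T_{ss}\ge0$.

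**Biomass collection.** A sample collects species $s$ with probability
$$\theta_s(l_i^s)=(1+\omega_se^{-\phi_sl_i^s})^{-1},\qquad \omega_s,\phi_s\ge0,$$
and then holds log-biomass $v_{im}^s\sim N(l_i^s,\sigma_s^2)$. Otherwise it is contaminated with probability $\zeta_s<1$, giving $v_{im}^s\sim N(\mu_s,\nu_s^2)$, or else it is empty. Here $\sigma_s,\nu_s>0$. A spike-in instead has $\omega_s=\sigma_s=0$ and $l_i^s=0$.

**Biomass analysis.** A PCR of a non-empty sample succeeds with probability $p_s>0$. The read count $y_{imk}^s$ is then negative binomial with size $r_s>0$ and mean $\exp(\lambda_s+v_{im}^s+u_{imk})$. The pipeline effects $u_{imk}$ are independent $N(0,\sigma_u^2)$, with $\sigma_u>0$.

A failed PCR gives negligible reads, drawn from a mixture of zero and a shifted negative binomial. An empty sample gives either negligible reads or Poisson false positive reads. Only covariates and reads are observed.

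We call a target species **neutral** if $\omega_s=0$ or $\phi_s=\zeta_s=0$, and **informative** otherwise. A neutral species can therefore have any Stage 2 errors, and Stage 1 false negatives at a constant rate.

### 2.1 Special cases

The *normal model* has no errors and replaces the reads by $z_{imk}^s\sim N(\lambda_s+v_{im}^s+u_{imk},d_s)$. For a balanced design, put
$$h=\Big(\sigma_u^{-2}+\sum_{s>S}d_s^{-1}\Big)^{-1},\qquad W=\frac1M\Big\{\operatorname{diag}\Big(\sigma_s^2+\frac{d_s}K\Big)_{s\le S}+\frac hK\mathbf 1\mathbf 1^T\Big\}.$$
Site averages are sufficient, and their orthonormal contrasts across sites are free of $\lambda$. Given the spike-in contrasts, the target contrasts have independent measurement errors with covariance $W$. Consequently
$$\operatorname{Var}(l_1^s-l_2^s\mid z)=2W_{ss},\qquad \operatorname{Cov}(\beta\mid z)=\frac{T+W}{\sum_i(X_i-\bar X)^2}.\tag{1}$$
The first formula takes a flat prior on the $l_i^s$. The second takes one covariate, $\Sigma=I$, and flat priors on $\lambda$ and $\beta$.

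The first formula of Diana et al. is $W_{ss}$; the factor 2 appears in their proof but not in their statement. Their second formula equals $1/\{(n-1)[(T+W)^{-1}]_{ss}\}$, which is the variance of $\beta_s$ *given the coefficients of all other species*. Its pipeline term vanishes as $S$ grows, whereas that in (1) does not. We determine below when each behaviour occurs in the count model with all coefficients unknown.

## 3 Inference

The main result uses the following assumptions.

**(A1) Sites.** The survey consists of $N$ independent, identically distributed blocks, each following Section 2 with any fixed $n,M_i,K_{im},\Sigma$. Covariates are bounded and may be random. Let $Z$ have one row $X_i-\bar X$ for each PCR of a block, with the constant $\bar X$ chosen so that $E(\mathbf 1^TZ)=0$. The matrix $\Xi=E(Z^TZ)$ is nonsingular.

**(A2) Species.** Target species form groups $t=0,\dots,G$ of bounded size, with $T_{ss'}=0$ between groups. Group 0 is fixed and contains species 1 and the spike-ins.

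**(A3) Unknowns.** These are $\lambda_s$ for a spike-in, $(\lambda_s,\beta_s)$ for a neutral species, whose intercept is absorbed in $\lambda_s$, and $(\lambda_s,\beta_0^s,\beta_s)$ for an informative species. If $\omega_s\phi_s\tau_s>0$, they may also include any of:

- $\phi_s,\tau_s,\sigma_s,r_s$;
- $p_s$, when $p_s<1$;
- $\zeta_s,\mu_s,\nu_s$, when $\zeta_s>0$.

All other parameters, including the correlations, are known.

**(A4) Parameter ranges.** The parameters of each species, known or not, lie in one of finitely many fixed compact boxes. On each box, each of $\omega,\phi,\zeta,\tau,1-p$ is either always or never zero, and $\nu^2\ne\sigma^2+\tau^2$ if $\omega\zeta>0$. The prior has a continuous positive density on the box of unknowns, and the true value is interior.

We estimate $f=c^T\beta_1$. Blocks of one site give the regression case of Diana et al. Blocks of two sites, with $T=0$ and a site indicator as covariate, give their no covariate case: then $f=l_1^1-l_2^1$, and blocks are repeated rounds of sampling.

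For one block, let $\ell_t$ be the log-likelihood of the reads $y^t$ of group $t$ given $(X,u)$. A dot denotes the gradient in the unknown parameters, and $\nabla$ the gradient in $u$. Put
$$\psi_0=\dot f^{\,T}\{E(\dot\ell_0\dot\ell_0^T)\}^{-1}\dot\ell_0,\qquad V_0=E\psi_0^2 .$$
Thus $V_0$ is the variance attainable if the pipeline effects were observed. It involves only the target species of group 0.

Let $\iota_s$ be the Fisher information about $\lambda_s$ in one read of spike-in $s$ when $u$ is observed, averaged over $u$. Let $\ell_\star$ be the spike-in part of $\ell_0$, and put
$$h=\Big(\sigma_u^{-2}+\sum_{s>S}\iota_s\Big)^{-1},\qquad H=\nabla\ell_\star-u/\sigma_u^2 .$$
Finally, with $\ell_+=\sum_{t\ge1}\ell_t$, define
$$\mathcal J=E(\nabla\ell_+\nabla\ell_+^T\mid X,u),\quad \mathcal B=E(\nabla\ell_+\dot\ell_+^T\mid X,u),\quad \mathcal E=E(\dot\ell_+\dot\ell_+^T-\mathcal B^T\mathcal J^{-1}\mathcal B).$$
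The groups are independent given $(X,u)$, so these matrices are assembled from one-group calculations.

## 4 Study design

### 4.1 Theoretical results

Our main result is the following.

**Proposition 4.1.** *Under (A1)–(A4), $N\operatorname{Var}(f\mid X,y)$ converges in probability to a constant $V$ as $N\to\infty$. As $S\to\infty$, this constant behaves as follows.*

*(a) If all target species are neutral, then*
$$V=V_0+h\,c^T\Xi^{-1}c+V_1+O(S^{-2}).\tag{2}$$
*Moreover, $V\ge V_0+h\,c^T\Xi^{-1}c$ for every $S$ and every $T$.*

*(b) If at least a fixed positive fraction of species are informative, then*
$$V=V_0+V_1+O(S^{-2}).\tag{3}$$

*In both cases*
$$V_1=E(\nabla\psi^T\mathcal J^{-1}\nabla\psi)+\rho^T\mathcal E^{\dagger}\rho,\qquad \rho=E(\mathcal B^T\mathcal J^{-1}\nabla\psi),\tag{4}$$
*where $\mathcal E^\dagger$ is the Moore–Penrose inverse, $\psi=\psi_0-h\,c^T\Xi^{-1}Z^TH$ in (a), and $\psi=\psi_0$ in (b). The term $V_1$ has exact order $1/S$, unless $\nabla\psi\equiv0$, when it is zero.*

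The first part of $V_1$ is the cost of estimating the pipeline effects from finitely many species. The second is the cost of not knowing those species' parameters.

For balanced designs, the pipeline term in (2) is $h/(MK)$ with a standardised covariate and $2h/(MK)$ in the no covariate case. These agree with (1), with $1/\iota_s$ in place of the spike-in variance $d_s$.

The term is absent from (3) for a simple reason. A change in biomass alters how often an informative species is collected, or moves its true reads relative to its contaminant reads. A pipeline effect does neither, so the two can be told apart. This remains true when the detection slopes, Stage 1 variances and contamination parameters are estimated as in (A3).

### 4.2 Varying $n$, $M$ and $K$

We next consider a single finite survey with arbitrary $\Sigma$ and $T$, without (A1)–(A4). Variance and error parameters are known, and $\xi=(\beta_0,\beta,l,\lambda)$ has a proper normal prior. For a linear function $f$ of $\xi$, let $R(f)=E\operatorname{Var}(f\mid y)$. Let $\mathcal V(f;d)$ be the posterior variance in the normal model with the same prior and design.

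**Proposition 4.2.** *(a) Write $\theta=\theta_s(l_i^s)$ and $a=1/(K_{im}p_sr_s)$. Consider a survey in which each sample has one pipeline effect $\bar u_{im}\sim N(0,\sigma_u^2/K_{im})$ and gives, for each species, three measurements with independent normal errors:*

| *Quantity measured* | *Precision* |
|---|---|
| $\lambda_s+l_i^s+\bar u_{im}$ | $E\theta/(\sigma_s^2+a)$ |
| $l_i^s$ | $\phi_s^2\,E\{\theta(1-\theta)\}$ |
| $\lambda_s+\bar u_{im}$ | $\zeta_s(1-E\theta)/(\nu_s^2+a)$ |

*Then $R(f)$ is at least the posterior variance of $f$ in that survey.*

*(b) Suppose that the target species have known $\lambda_s$ and $r_s>2\phi_s$, and that $\alpha=\max_s\max(\omega_s,1-p_s)\le1/2$. Let $R_\Lambda$ denote $R$ when all successful read means are multiplied by a depth $\Lambda$. With $d_s^-=1/r_s$ and $d_s^+=(\log\Gamma)''(r_s)$,*
$$\frac{\mathcal V(f;d^-)}{1+C\alpha}\le\inf_\Lambda R_\Lambda(f)\le\limsup_{\Lambda\to\infty}R_\Lambda(f)\le(1+C\alpha)\,\mathcal V(f;d^+).$$
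*The constant $C$ depends only on $S+S^\star$, $\max K_{im}$, $\sigma_u$, the $(\phi_s,\zeta_s,\sigma_s,\mu_s,\nu_s,r_s)$, and bounds on the prior second moments of $l_i^s$ and $\lambda_s$.*

Since $d_s^+\le(1+1/r_s)d_s^-$, the normal model is accurate for deep sequencing, large $r_s$ and rare errors. This accuracy is uniform in $n$, the $M_i$ and the correlations.

### 4.3 Spike-ins

Neither $\psi_0$ nor $\mathcal J,\mathcal B,\mathcal E$ involves the spike-ins. Applying Proposition 4.1 with and without them shows that they reduce $V$ by
$$(\sigma_u^2-h)\,c^T\Xi^{-1}c+O(S^{-1})\ \text{ in case (a)},\qquad O(S^{-2})\ \text{ in case (b)}.$$
Diana et al. remark that errors lower the benefit of spike-ins. We see that the type of error matters. Errors that keep the target species neutral leave the leading variance reduction unchanged, whereas biomass-dependent collection or field contamination removes it.

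## 5 Discussion

We have extended the design calculations for eDNAPlus to counts with errors in both stages, and identified when a rich community calibrates the pipeline by itself.

Some limits should be kept in mind. Proposition 4.1 takes $N\to\infty$ before $S\to\infty$, and its expansions require bounded groups of correlated species. Its constants depend on the boxes in (A4), so a modest number of weakly informative species may still leave spike-ins useful. The upper bound of Proposition 4.2 permits any correlation, but is proved only in the limit of deep sequencing.

## Supplementary material: proof of study design results

### S.1 Lemmas

We work with one block, and take $G\ge2$ wherever $\ell_+$ is used. The constant $C$ may change between lines but never depends on $S$ or $t$. We write $\|\cdot\|_q$ for the $L^q$ norm, omitting $q=2$.

A function $F(X,u,y)$ is *tame* if it and each of its $u$-derivatives are bounded, for all $u$, by some $Y(y)e^{C|u|}$, where every moment of $Y$ is bounded uniformly in $S$ and $t$. Tameness is preserved by products, and by linear combinations whose coefficients have bounded absolute sum.

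**Lemma 1.** *Each derivative of $\ell_t$ in $u$ and the unknowns is bounded by a fixed polynomial in $|y^t|$ and $|u|$.*

*Proof.* Generate the site and Stage 1 noise from a standard normal vector $\mathcal N$. The likelihood $e^{\ell_t}$ is the expectation over $\mathcal N$ of a finite sum over error configurations. Each non-zero summand is at most 1, and the derivatives of its logarithm are polynomially bounded in $(y^t,u,\mathcal N)$. It therefore suffices to bound the moments of $\mathcal N$ given $(X,u,y^t)$.

Bayes' formula gives $E(e^{|\mathcal N|}\mid X,u,y^t)\le Ce^{-\ell_t}$, so the $q$th moment is at most $C_q(1-\ell_t)^q$. Keeping only the error-free configuration and $|\mathcal N|\le1$ gives $-\ell_t\le C(1+|y^t|)(1+|u|)$. ∎

Since $E(|y^t|^q\mid X,u)\le C_qe^{q|u|}$, we may differentiate under expectations. The derivatives of $\ell_t$ are tame, as are $\mathcal J/S$ and the group blocks $\mathcal B_t$ of $\mathcal B$.

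Fix a species and a site, and put $\bar l=\beta_0+X_i\beta$. The *local parameter* of a neutral species or spike-in is $\lambda+\bar l$. The local parameters of an informative species are $\lambda$, $\bar l$ and its optional unknowns in (A3).

**Lemma 2.** *The moments of one read given $X$ determine the local parameters. No non-zero direction in those parameters leaves all the moments stationary.*

*Proof.* Let $\Theta(x)=E\theta(x+\tau\mathcal N)$, with $\mathcal N\sim N(0,1)$. The factorial moments of the read in PCR $k$ are
$$E(y_k^{(j)}\mid X,u)=e^{ju_k}P_j+D_j,\qquad P_j=A_j+B_j,\quad j\ge1,\tag{5}$$
where
$$A_j=\frac{p\,\Gamma(r+j)}{\Gamma(r)r^j}\,e^{j(\lambda+\bar l)+j^2(\sigma^2+\tau^2)/2}\,\Theta(\bar l+j\tau^2),$$
$$B_j=\frac{p\,\Gamma(r+j)}{\Gamma(r)r^j}\,e^{j(\lambda+\mu)+j^2\nu^2/2}\,\zeta\{1-\Theta(\bar l)\}.$$
The term $D_j$ comes from failed PCRs and empty samples. It and its first derivatives are $O(j!\,C^j)$.

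Averaging over $u$ multiplies $P_j$ by $e^{j^2\sigma_u^2/2}$. By (A4), the moments therefore determine the faster-growing of $A_j,B_j$ to relative error $O(e^{-j^2/C})$. We show that this accuracy determines either sequence exactly.

The logarithm of each non-zero sequence has the form
$$c_2j^2+c_1j+\log\Gamma(r+j)+c_0+o(1).$$
Comparing orders $j^2$, $j$, $\log j$ and $1$ determines $c_2,c_1,r,c_0$. The $o(1)$ term is zero except for $A_j$ when $\omega\phi\tau>0$. In that case it is the logarithm of
$$\Theta(\bar l+j\tau^2)=1-xe^{-j\phi\tau^2}+x^2e^{\phi^2\tau^2}e^{-2j\phi\tau^2}+O(e^{-3j\phi\tau^2}),\tag{6}$$
with $x=\omega e^{-\phi\bar l+\phi^2\tau^2/2}$. This follows from $(1+w)^{-1}=1-w+w^2-w^3/(1+w)$. Expansion (6) determines $\phi\tau^2$, $x$ and $\phi^2\tau^2$, and hence $\phi,\tau,\bar l$.

The dominant sequence is thus known exactly. Subtracting it and repeating the argument determines the other. We now read off the parameters.

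- In every case, $A_j$ gives $\lambda+\bar l$.
- If $\omega\phi\tau>0$, then $A_j$ also gives $\bar l,\phi,\tau,\sigma,r,p$. When $\zeta>0$, $B_j$ gives $\nu,\mu,\zeta$.
- If $\omega\phi>0$ and $\tau=0$, then $A_j$ gives $\theta(\bar l)$, and hence $\bar l$.
- If $\omega\zeta>0$ and $\phi=0$, then $B_j$ gives $\lambda$.

For the second assertion, directional derivatives of $\log A_j$ and $\log B_j$ are $O(j^2)$. Stationary moments therefore force the derivative of the dominant logarithm to be $O(e^{-j^2/C})$. We have $\partial_r\log\Gamma(r+j)\sim\log j$, and (6) can be differentiated with remainder $O(je^{-3j\phi\tau^2})$. The same comparisons show successively that every quantity determined above has derivative zero. ∎

Let $\mathcal G=\{\gamma_0\mathbf 1+Z\gamma\}$ in case (a), and let $\mathcal G$ be the subspace with $\gamma=0$ in case (b). For $g\in\mathcal G$, let $\kappa(g)$ be the direction in the parameters of groups $1,\dots,G$ that raises each $\lambda_s$ by $\gamma_0-\bar X\gamma$ and each $\beta_s$ by $\gamma$. The form of the model gives
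$$\kappa(g)\cdot\dot\ell_+=g\cdot\nabla\ell_+.\tag{7}$$

**Lemma 3.** *The matrix $S\mathcal J^{-1}$ is tame. The kernel of $\mathcal E$ is $\kappa(\mathcal G)$, and its non-zero eigenvalues lie in $[1/C,C]$.*

*Proof.* Choose one species in group $t$, and put
$$w_k^t=(y_k-D_1)/P_1,\qquad x_k^t=e^{-u_k}w_k^t-1.$$
By (5), $E(x^t\mid X,u)=0$ and $E(x^t\nabla\ell_t^T\mid X,u)=I$. By Cauchy–Schwarz, the summand $\mathcal J_t$ of $\mathcal J$ satisfies
$$\mathcal J_t^{-1}\preceq E\{x^t(x^t)^T\mid X,u\}\preceq Ce^{C|u|}I.$$
Summing the resulting lower bounds on $\mathcal J_t$, and differentiating the inverse, proves the first claim.

Conditional least squares gives
$$a^T\mathcal Ea=\min_{g(X,u)}\sum_{t\ge1}\|a_t\cdot\dot\ell_t-g\cdot\nabla\ell_t\|^2.\tag{8}$$
Hence $\mathcal E\preceq CI$ and $\kappa(\mathcal G)\subseteq\ker\mathcal E$. Let $\mathcal E_{tt'}$ be the form (8) for two groups alone. Minimising separately for each pair gives
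$$a^T\mathcal Ea\ge\frac1{G-1}\sum_{t<t'}\mathcal E_{tt'}(a_t,a_{t'}).\tag{9}$$

In case (a), call every group an *anchor*. In case (b), the anchors are the groups containing an informative species. Let $t$ be an anchor and suppose $\mathcal E_{tt'}(a_t,a_{t'})=0$, with minimiser $g$.

For any species in the pair, multiply the vanishing residual by $y_k^{(j)}$ and condition on $(X,u)$. This gives
$$e^{ju_k}\partial_aP_j+\partial_aD_j=jg_ke^{ju_k}P_j .$$
For $j=1$ we obtain $g_k=(\partial_aP_1+e^{-u_k}\partial_aD_1)/P_1$. Substituting in the equation for $j=2$ and comparing coefficients of $e^{u_k}$ gives $\partial_aD_1=0$. Thus $g_k$ does not depend on $u$.

The parameters $u_k$ and $\lambda$ act identically on this read. Subtracting $g_k$ from the $\lambda$-component of $a$ therefore leaves all its moments stationary. By Lemma 2, $g_k=\partial_a(\lambda+\bar l)$ for a neutral species. For an informative species, $g_k=\partial_a\lambda$ and all other local derivatives vanish. Since $\Xi$ is nonsingular, $g\in\mathcal G$ and $(a_t,a_{t'})=(\kappa_t(g),\kappa_{t'}(g))$.

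By Lemma 1 and uniform integrability, $\mathcal E_{tt'}$ is continuous in all parameters. These range over finitely many compact sets, on each of which the kernel is fixed. So $\mathcal E_{tt'}$ is at least $1/C$ times the squared distance to its kernel.

Choose $g_t\in\mathcal G$ to minimise $|a_t-\kappa_t(g_t)|$. The norms $g\mapsto|\kappa_t(g)|$ are uniformly equivalent, so the triangle inequality gives
$$|a_t-\kappa_t(g_t)|^2+|a_{t'}-\kappa_{t'}(g_t)|^2\le C\,\mathcal E_{tt'}(a_t,a_{t'}).$$
Sum over $t'\neq t$, and then over the anchors, of which there are at least $G/C$. By (9), $\operatorname{dist}(a,\kappa(\mathcal G))^2\le C\,a^T\mathcal Ea$. ∎

Let $\mathcal O$ be the space of square-integrable functions of $(X,y)$, let $\Pi$ be the projection onto $\mathcal O$, and let $\mathcal H=\sigma(X,u,y^0)$.

**Lemma 4.** *Let $F_0(X,u,y^0)$ be tame and $|b|\le CS^{-1/2}$. Put*
$$g=\mathcal J^{-1}(\nabla F_0+\mathcal Bb),\qquad F=F_0+g\cdot\nabla\ell_+-b\cdot\dot\ell_+ .$$
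*Then $Sg$ and $F$ are tame, $E(\nabla F\mid\mathcal H)=0$, and $\|F-\Pi F\|\le C/S$.*

*Proof.* Tameness follows from Lemma 3 and $\sum_t|b_t|\le C$. Put $\chi_t=g\cdot\nabla\ell_t-b_t\cdot\dot\ell_t$. The information identities give $E(\nabla\chi_t\mid\mathcal H)=-\mathcal J_tg+\mathcal B_tb_t$, and these sum to $-\nabla F_0$. Thus, given $\mathcal H$, $\nabla F$ is a sum of independent centred terms. Expanding its fourth power gives
$$\|\nabla F\|_4^2\le C\sum_t(S^{-1}+|b_t|)^2\le C/S.$$

Let $\bar w$ and $\bar x$ be the averages over $t\ge1$ of $w^t$ and $x^t$. Set $\hat u_k=\log\max(\bar w_k,1/S)$, which is a function of $(X,y)$. The Marcinkiewicz–Zygmund inequality, applied given $(X,u)$, yields $\|\bar x\|_q\le C_qS^{-1/2}$.

If $|\bar x_k|\le1/2$ and $e^{u_k}\ge2/S$, then $\hat u_k=u_k+\log(1+\bar x_k)$. This event fails with probability smaller than any power of $1/S$, and always $e^{|\hat u_k|}\le S+|\bar w_k|$. Hence, for every $q$,
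$$\|\hat u-u\|_q\le C_qS^{-1/2},\qquad \|e^{|\hat u|}\|_q\le C_q .$$
Taylor's theorem, tameness and Hölder's inequality give
$$\|F(X,\hat u,y)-F(X,u,y)\|\le CS^{-1/2}\|\nabla F\|_4+C/S\le C/S.$$
Since $F(X,\hat u,y)\in\mathcal O$, the result follows. ∎

Let $\mathcal L$ be the span of the coordinates of all the $\dot\ell_t$. For a tame vector field $g$, put
$$Q_g=g\cdot\nabla\ell_++R_g,\qquad R_g=\operatorname{div}g+g\cdot(\nabla\ell_0-u/\sigma_u^2).$$
Integration by parts in $u$, at fixed $(X,y)$, gives
$$Q_g\perp\mathcal O,\qquad \langle F,Q_g\rangle=-E(g\cdot\nabla F)\quad\text{for tame }F.\tag{10}$$
There are no boundary terms, because the normal density of $u$ dominates exponential growth.

**Lemma 5.** *The map $\Pi$ is injective on $\mathcal L$. For each $U\in\mathcal L$ there is $g\in\mathcal G$ with $\|U-Q_g\|\le C\|\Pi U\|$.*

*Proof.* Write $U=\sum_{t\ge0}a_t\cdot\dot\ell_t$. Then $\|E(U\mid X,y^t)\|^2=a_t^TI_ta_t$, where $I_t$ is the information in $(X,y^t)$ alone. Lemma 2 and (A1) make $I_t$ nonsingular, and continuity and compactness give $I_t\succeq I/C$. Hence $|a_t|\le C\|\Pi U\|$, which proves injectivity.

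Normalise so that $\|\Pi U\|=1$. Then $\|U\|\le C\sqrt S$. Write $(a_t)_{t\ge1}=\kappa(g)+a^\perp$ with $a^\perp\perp\kappa(\mathcal G)$. If $a^\perp\ne0$, apply Lemma 4 with $F_0=0$ and $b=-a^\perp/(|a^\perp|\sqrt S)$. We have $\|F\|^2=b^T\mathcal Eb\le C/S$, and by Lemma 3
$$\frac{|a^\perp|}{C\sqrt S}\le-b^T\mathcal Ea^\perp=\langle F,U\rangle\le\|F\|\,\|\Pi U\|+\|F-\Pi F\|\,\|U\|\le\frac C{\sqrt S}.$$
Thus $|a^\perp|\le C$. The coefficients of $g$ are bounded too, since $\kappa_1(g)=a_1-a_1^\perp$. By (7),
$$U-Q_g=a_0\cdot\dot\ell_0+a^\perp\cdot\dot\ell_+-R_g,$$
which has bounded norm. ∎

### S.2 Proof of Proposition 4.1

*The posterior limit.* We use the Bernstein–von Mises theorem in the following form (van der Vaart, 1998, Theorem 10.1, Lemma 10.6 and the proof of Theorem 10.8). Let an i.i.d. model on a compact set be identifiable and continuous in total variation. Let it be differentiable in quadratic mean, with nonsingular information, at an interior true value. Under a continuous positive prior density, $N$ times the posterior covariance converges in probability to the inverse information.

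Lemma 1 gives the smoothness, Lemma 2 and (A1) give identifiability, and the first part of Lemma 5 gives nonsingularity. These arguments hold for any number of groups. Hence $V=\|\psi_*\|^2$, where $\psi_*$ is the element of $\Pi\mathcal L$ with
$$E(\psi_*\dot\ell_0)=\dot f,\qquad E(\psi_*\dot\ell_+)=0.$$
The projection of $\psi_*$ onto $\mathcal L$ is $\psi_0$.

*The leading term.* Let $\mathcal M=\mathcal L+\{Q_g:g\in\mathcal G\}$. We claim that the projection of $\psi_*$ onto $\mathcal M$ is $\psi$.

The variable $Q_{\mathbf 1}$ is the sum of all $\lambda$-scores minus $\mathbf 1^Tu/\sigma_u^2$. By (10), $\psi_*\perp\mathbf 1^Tu$. Also $\mathbf 1^Tu\perp\mathcal L$, and the claim follows in case (b).

In case (a), $Q_{Z\gamma}$ is $\gamma^TZ^TH$ plus the score for raising each target $\beta_s$ by $\gamma$ and lowering each target $\lambda_s$ by $\bar X\gamma$. So (10) gives $E(\psi_*Z^TH)=-c$. The coordinates of $H$ are i.i.d., centred and independent of $X$, with variance $1/h$. Hence $\operatorname{Cov}(Z^TH)=\Xi/h$.

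The vector $Z^TH$ is orthogonal to the target scores by conditional independence. It is orthogonal to the spike-in scores and to $\mathbf 1^Tu$ because $E(\mathbf 1^TZ)=0$. This proves the claim, with
$$\|\psi\|^2=V_0+h\,c^T\Xi^{-1}c.$$
The inequality in (a) is $\|\psi_*\|^2\ge\|\psi\|^2$. For arbitrary $T$, place every species in group 0.

It remains to show in both cases that $\|\psi_*-\psi\|^2=V_1+O(S^{-2})$.

*The second term.* For $g\in\mathcal G$, (7) gives $\mathcal B\kappa(g)=\mathcal Jg$. Therefore
$$\kappa(g)\cdot\rho=E(g\cdot\nabla\psi)=-\langle\psi,Q_g\rangle=-\langle\psi_*,Q_g\rangle=0.$$
Each coordinate of $\rho$ is $O(1/S)$. By Lemma 3, $b=\mathcal E^\dagger\rho$ satisfies $\mathcal Eb=\rho$ and $|b|\le CS^{-1/2}$. It follows that $V_1\le C/S$. Also $\mathcal J\preceq CSe^{C|u|}I$, so the first term of (4) is at least $1/(CS)$ unless $\nabla\psi\equiv0$.

Now take $g$ and $F$ from Lemma 4 with this $b$ and $F_0=\psi$, and put $\chi=F-\psi$. Then
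$$E(\chi\mid\mathcal H)=0,\qquad E(\chi\dot\ell_+)=\rho-\mathcal Eb=0.$$
By (7), $\mathcal M$ is spanned by $\dot\ell_+$ and $\mathcal H$-measurable variables, so $\chi\perp\mathcal M$. Moreover,
$$\|\chi\|^2=\langle\chi,g\cdot\nabla\ell_+\rangle=E\{g^T(\mathcal Jg-\mathcal Bb)\}=E(g\cdot\nabla\psi)=V_1 .$$

*The remainder.* Put $\Delta=\psi_*-F$, so that $\Delta\perp\mathcal M$. Since $Sg$ is tame, $\|R_g\|\le C/S$. Both $\psi_*$ and $F+R_g=\psi+Q_g-b\cdot\dot\ell_+$ belong to $\mathcal L+\mathcal O^\perp$. Hence
$$\Delta-R_g=U+Q,\qquad U\in\mathcal L,\quad Q\perp\mathcal O,\quad \|\Pi U\|\le\|\Delta\|+C/S.$$
Use Lemma 5 to transfer a term $Q_{g'}$, with $g'\in\mathcal G$, from $U$ to $Q$. This gives $\Delta-R_g=U'+Q'$, where $U'\in\mathcal M$, $Q'\perp\mathcal O$, and both norms are at most $C(\|\Delta\|+1/S)$.

Using $\Delta\perp\mathcal M$, $\psi_*\in\mathcal O$ and Lemma 4,
$$\|\Delta\|^2=\langle\Delta,R_g\rangle-\langle F-\Pi F,Q'\rangle\le\frac CS\Big(\|\Delta\|+\frac1S\Big).$$
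Thus $\|\Delta\|\le C/S$. Finally, by (10),
$$\langle\chi,\Delta\rangle=\langle Q_g-R_g,\Delta\rangle=E(g\cdot\nabla F)+O(S^{-2})=O(S^{-2}),$$
because $g$ is $\mathcal H$-measurable and $E(\nabla F\mid\mathcal H)=0$. Therefore
$$\|\psi_*-\psi\|^2=\|\chi+\Delta\|^2=V_1+O(S^{-2}).\qquad∎$$

### S.3 Proof of Proposition 4.2

*Part (a).* Revealing all error indicators cannot increase $R(f)$. Generate the collection and contamination noise of every sample, whether or not it is used. Let $e^{-\Psi}$ be the posterior density of all the normal variables on their support, given the reads and indicators.

Let $w$ be a direction depending only on the indicators. Posterior integration by parts gives $\operatorname{Cov}(f,\partial_w\Psi)=\partial_wf$ and $\operatorname{Var}(\partial_w\Psi)=E\partial_w^2\Psi$. Expanding $\operatorname{Var}(f-\partial_w\Psi)\ge0$ and averaging over the data gives
$$R(f)\ge2E\partial_wf-E\partial_w^2\Psi.\tag{11}$$

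Write primes for derivatives along $w$. Besides the prior precision form, $\partial_w^2\Psi$ contains $\phi^2\theta(1-\theta)l'^2$ for each collection indicator. A successful read with mean $x$ contributes $(y+r)rx/(r+x)^2$ times the squared derivative of $\log x$. This coefficient has conditional mean $rx/(r+x)\le r$.

Take $w$ deterministic on $\xi$, and equal to a constant $u'$ on the pipeline effects of each sample. On the collection noise, let it equal a constant $j$ when the species is collected and zero otherwise. The expected cost of that noise and its reads is at most
$$E\theta\,\{j^2/\sigma^2+(\lambda'+l'+u'+j)^2/a\}.$$
The minimum over $j$ is $E\theta\,(\lambda'+l'+u')^2/(\sigma^2+a)$; for a spike-in we take $j=0$. The same choice for contamination gives $\zeta(1-E\theta)(\lambda'+u')^2/(\nu^2+a)$.

Thus $E\partial_w^2\Psi$ is at most the posterior precision form of the survey in the table. Maximising (11) over the remaining coordinates proves (a).

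*Part (b), lower bound.* The bound in (a) does not involve $\Lambda$. Since $1-\theta\le\omega e^{-\phi l}$, the last two precisions are at most $C\alpha$, and they vanish for spike-ins. For target species, $\lambda'=0$ and $l'^2\le2(l'+u')^2+2u'^2$. The first precision is at most its error-free value. The precision form is therefore at most $1+C\alpha$ times that of the normal model with variances $d^-$, which proves the bound.

*Part (b), upper bound.* Represent a successful read as Poisson with mean $\Lambda\eta e^{\lambda+v+u}$, where $\eta\sim\text{Gamma}(r,r)$. Then $y/\Lambda$ converges in probability to $\bar y=I\eta e^{\lambda+v+u}$, where $I$ indicates a successful PCR of a non-empty sample. Bounded continuous functions of $\bar y$ are dense in $L^2(\bar y)$, so
$$\limsup_{\Lambda\to\infty}R_\Lambda(f)\le E\operatorname{Var}(f\mid\bar y).$$

For one cell, put $x=\lambda+l$, and put $z=\log\bar y-E\log\eta$ when $I=1$. Let $\epsilon$ be the sum of the collection noise, $u$ and $\log\eta-E\log\eta$. If no error occurs, then $z=x+\epsilon$. Define
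$$A(z)=-\partial_t\{e^{-tz}/Ee^{-t\epsilon}\}\big|_{t=\phi},\qquad Y_0=I\{z+\omega e^{\phi\lambda}A(z)\}/p .$$
Then $E\{A(x+\epsilon)\mid x\}=xe^{-\phi x}$. So, given $\xi$ and collection, $Y_0$ has mean $x/\theta$. Given no collection, its mean is a known constant $b$ with $|b|\le C$; we set $b=0$ if $\omega=0$. Since $E(1-I/p\mid\xi)=(1-\theta)(1-\zeta)$, the statistic
$$Y=Y_0-b(1-I/p)/(1-\zeta)$$
satisfies $E(Y\mid\xi)=x$ exactly.

There is a function $B$ of the normal and gamma variables such that $|Y-x-\epsilon|$ is at most $\alpha B$ when no error occurs, and at most $B$ otherwise. Because $r>2\phi$, we can take $E\{B^2(1+e^{-\phi l})\}\le C$. Given those variables, an error has probability at most $\alpha(1+e^{-\phi l})$. Hence, for the noise $\tilde\epsilon$ of any cell,
$$E(Y-x-\epsilon)^2\le C\alpha,\qquad E|(Y-x-\epsilon)\tilde\epsilon|\le C\alpha.$$

Average $Y-x$ over the PCRs of a sample, for each species. Since $\operatorname{Var}(\log\eta)=d_s^+$, the covariance of the resulting vector differs entrywise by at most $C\alpha$ from
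$$W_{im}=\operatorname{diag}(\sigma_s^2+d_s^+/K_{im})+\sigma_u^2\mathbf 1\mathbf 1^T/K_{im}.$$
As $W_{im}\succeq I/C$, that covariance is at most $(1+C\alpha)W_{im}$. These error vectors are centred and independent given $\xi$, so they are uncorrelated with $\xi$ and with each other.

In the normal model with variances $d^+$, the posterior mean of $f$ is affine in the sample averages, whose error covariances are $W_{im}$. Applying the same affine function to the averages of $Y$ gives mean squared error at most $(1+C\alpha)\mathcal V(f;d^+)$. This bounds $E\operatorname{Var}(f\mid\bar y)$. ∎
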